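\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\ho}{\widehat{\omega}}
\newcommand{\eps}{\epsilon}

\title{Uniform Convergence at the Optimal Rate for\\ $\ell_2$ Regularized Network Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as DeepWalk and LINE embed a network by minimizing a loss over random subsamples of it. Davison showed that, with an $\ell_2$ penalty and under a sparsified graphon model, the inner products of the embeddings converge in mean square to a limiting kernel. That theorem assumes a regular graphon, a regular limit, bounded inner products and a slowly growing dimension. We prove that, for a penalty weight of constant order, the inner products converge \emph{uniformly over all pairs of vertices}, and that none of these four conditions is needed. For the standard vertex, edge and random walk samplers the error is of order $(\log n/n\rho_n)^{1/2}$, where $n\rho_n\gg\log n$ is the scale of the degrees. This holds in every embedding dimension above a constant, and needs no eigenvalue gap. No estimator achieves a better rate, for any Lipschitz graphon whose limiting kernel stays away from the constants. For arbitrary bounded penalty weights, including zero, we give a faster mean square rate, which answers a question of Davison.
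\end{abstract}

\section{Introduction}

Embedding methods such as DeepWalk \cite{deepwalk}, LINE \cite{line} and node2vec \cite{n2v} assign a vector $\omega_i\in\R^d$ to each vertex of a graph $\mcG_n$ with adjacency matrix $A=(a_{ij})$. They repeatedly draw a small subsample $S(\mcG_n)$ of vertices and vertex pairs, and take a gradient step on it. When weight decay is used, this is stochastic gradient descent on the risk
\begin{equation}\label{eq:risk}
\sum_{i\ne j}\PP\big((i,j)\in S(\mcG_n)\mid\mcG_n\big)\,\ell(\langle\omega_i,\omega_j\rangle,a_{ij})
+\xi_n\sum_i\PP\big(i\in S(\mcG_n)\mid\mcG_n\big)\,\|\omega_i\|_2^2 .
\end{equation}

Suppose that $\mcG_n$ is drawn from a graphon $\rho_nW$ with latent variables $\lambda_i$. The main theorem of Davison \cite[Theorems 2 and 7]{dav} identifies a kernel $K_n^*$ such that minimizers $(\ho_i)$ of \eqref{eq:risk} over a cube satisfy
\begin{equation}\label{eq:old}
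\frac1{n^2}\sum_{i,j}\big(\langle\ho_i,\ho_j\rangle-K_n^*(\lambda_i,\lambda_j)\big)^2
=O_p\Big(s_n+\Big(\frac{d^3}{n\rho_n}\Big)^{1/2}+d^{-\beta}+\Big(\frac{\log n}{n^{2\beta/(1+2\beta)}}\Big)^{1/2}+\Big(\frac{\log n}{n}\Big)^{\beta/2}\Big).
\end{equation}
This is the bound for the cross-entropy loss, when the limiting sampling probabilities and $K_n^*$ are H\"older of exponent $\beta$. The term $s_n$ measures the fluctuation of the sampling probabilities. For block models the last three terms can be dropped once $d$ reaches the rank of $K_n^*$. The boundedness of the learned inner products is a hypothesis of the theorem, and so is the regularity of $K_n^*$.

A bound of this type says nothing about an individual vertex, and it deteriorates as $d$ grows. Our main result, Theorem~\ref{thm:unif}, shows that when $\xi_n$ is of constant order, the unconstrained minimizers of \eqref{eq:risk} satisfy
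\begin{equation}\label{eq:new}
\max_{i,j}\big(\langle\ho_i,\ho_j\rangle-K_n^*(\lambda_i,\lambda_j)\big)^2=O_p\Big(s_n^2+\frac{\log n}{n\rho_n}\Big)
\end{equation}
for every $d$ above a constant, with no smoothness condition on $W$. For edge and random walk sampling, $s_n^2=\log n/n\rho_n$. The largest squared error is then bounded by the square of the first term in \eqref{eq:old}. Theorem~\ref{thm:lower} gives a matching lower bound. Theorem~\ref{thm:mse} improves \eqref{eq:old} over the whole range $0\le\xi_n=O(1)$ considered in \cite{dav}.

\subsection{Related works}

\textbf{Guarantees for embedding methods:} The framework is due to Davison and Austern \cite{da}, who prove convergence in mean absolute error when $\xi_n=0$. The best later rate we know of is that of Davison, Morgan and Ward \cite{dmw}. They obtain a mean squared error of order $(\max\{d,\log n\}/n\rho_n)^{1/2}$ for norm-constrained minimizers in (degree corrected) block models. They also treat separate context vectors and second order walks, which we do not. Zhang and Tang \cite{zt} prove uniform bounds in block models for a spectral factorization associated with DeepWalk, which is a different estimator from the minimizer of \eqref{eq:risk}.

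\textbf{Entrywise bounds for low rank estimators:} We use the leave-one-out method, which has given entrywise bounds for eigenvectors \cite{afwz} and for nuclear norm penalized matrix completion \cite{ccfmy}. Uniform consistency is also known for maximum likelihood in latent space models \cite{li,tian}. These results concern a low rank signal, under conditions on its smallest nonzero eigenvalue. Here the model is misspecified, the weights in the loss depend on the graph, and the nonzero eigenvalues of $K_n^*$ may be arbitrarily small. We compare leave-one-out minimizers by the stability argument of Bousquet and Elisseeff \cite{be}. Our mean square bound uses the usual splitting of the error in nuclear norm problems, as in \cite{klt}.

\textbf{Graphon estimation and sampled kernels:} Singular value thresholding estimates a dense H\"older graphon with mean squared error $n^{-2\beta/(1+2\beta)}$ \cite{xu}. Davison \cite[Remark 6]{dav} asks whether embeddings converge this quickly; see Remark~\ref{rmk:rates}. To avoid smoothness assumptions we bound the least eigenvalue of a sampled kernel (Lemma~\ref{lem:sample}). This is a one-sided analogue of results for random principal submatrices \cite{bddmr,sw}. We borrow the spectral truncation from those works, and the use of decoupling with Rudelson's inequality from \cite{rv}.

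\section{Framework and assumptions}

The loss is either the cross-entropy $\ell(y,x)=-x\log\sigma(y)-(1-x)\log\sigma(-y)$, where $\sigma(y)=(1+e^{-y})^{-1}$, or the squared loss $(y-x)^2$. Primes on $\ell$ denote derivatives in $y$. We write ``w.h.p.'' for ``with probability tending to one'', and put $D=n\rho_n$. Subsamples contain $(j,i)$ whenever they contain $(i,j)$, and we set
\[
w_{ij}=n^2\,\PP\big((i,j)\in S(\mcG_n)\mid\mcG_n\big),\qquad v_i=n\,\PP\big(i\in S(\mcG_n)\mid\mcG_n\big).
\]
Our first two assumptions are those of \cite{dav} with the smoothness conditions removed.

\begin{assume}\label{as:graph}
The $\lambda_i$ are i.i.d.\ uniform on $[0,1]$. Given them, the $a_{ij}$ for $i<j$ are independent Bernoulli$(\rho_nW(\lambda_i,\lambda_j))$ variables. Here $W$ is symmetric and measurable with values in $[c_0,1-c_0]$ for some $c_0>0$, $\rho_n\le1$, and $D/\log n\to\infty$.
\end{assume}

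\begin{assume}\label{as:samp}
There are measurable functions $f_n$ (symmetric in its first two arguments) and $g_n$, and a sequence $s_n\to0$, such that
\[
\max_{i\ne j}\Big|\frac{w_{ij}}{f_n(\lambda_i,\lambda_j,a_{ij})}-1\Big|+\max_i\Big|\frac{v_i}{g_n(\lambda_i)}-1\Big|=O_p(s_n).
\]
The functions $\tilde f_1=f_n(\cdot,\cdot,1)\rho_nW$, $\tilde f_0=f_n(\cdot,\cdot,0)(1-\rho_nW)$ and $g_n$ take values in $[M^{-1},M]$ for a constant $M$.
\end{assume}

The next assumption is used only for uniform bounds, and only when the degrees are smaller than every power of $n$. Proposition~\ref{prop:samplers} verifies it for all three samplers studied in \cite{dav}. Let $\mcG_n-m$ be the graph with vertex $m$ deleted. Define $w^m_{ij}$ and $v^m_i$ as above with $S(\mcG_n-m)$ in place of $S(\mcG_n)$. These depend only on $\mcG_n-m$, and vanish when $i$ or $j$ equals $m$.

\begin{assume}\label{as:del}
$\displaystyle\max_m\Big\{\frac1n\sum_{i\ne j}|w_{ij}-w_{ij}^m|+\sum_i|v_i-v_i^m|\Big\}=O_p(1)$.
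\end{assume}

\section{Theoretical results}

For a square integrable map $\eta$ from $[0,1]$ to the sequence space $\ell^2(\mathbb N)$, the population risk is
\[
\mcJ_n(\eta)=\iint\sum_{x\in\{0,1\}}\tilde f_x(l,l')\,\ell(\langle\eta(l),\eta(l')\rangle,x)\,dl\,dl'+\xi_n\int g_n(l)\|\eta(l)\|_2^2\,dl .
\]
The kernels $\langle\eta(l),\eta(l')\rangle$ are exactly the positive trace class kernels, so this is the population problem of \cite{dav}. Given a minimizer $\phi$, we write $K_n^*(l,l')=\langle\phi(l),\phi(l')\rangle$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_n^*$ on $L^2[0,1]$. We identify kernels with their integral operators, and define
\[
\Gamma(l,l')=\sum_x\tilde f_x(l,l')\,\ell'(K_n^*(l,l'),x),\qquad H(l,l')=\frac{\Gamma(l,l')}{\sqrt{g_n(l)g_n(l')}} .
\]
Optimality of $\phi$ forces $H\succeq-\xi_nI$. For $0<\gamma\le\xi_n/2$, let $r_n(\gamma)$ be the number of eigenvalues of $H$ smaller than $-\xi_n+\gamma$. We first show that the penalty makes the limit regular.

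\begin{prop}\label{prop:pop}
Under Assumption~\ref{as:samp}, if $\xi_n>0$ then $\mcJ_n$ has a minimizer, and $K_n^*$ is unique almost everywhere. The minimizer can be chosen so that:
\begin{enumerate}
\item[i)] $\|\phi(l)\|_2^2\le4M^2/\xi_n$ for all $l$.
\item[ii)] $\|\phi(l)-\phi(l')\|_2\le C\big(\sum_x\|\tilde f_x(l,\cdot)-\tilde f_x(l',\cdot)\|_{L^1}+|g_n(l)-g_n(l')|\big)$, where $C$ depends only on $M$ and a lower bound for $\xi_n$.
\item[iii)] $\operatorname{rank}K_n^*\le r_n(\gamma)\le32M^4/\xi_n^2$. If $\tilde f_0,\tilde f_1,g_n$ are step functions with $\kappa$ blocks, then also $r_n(\gamma)\le\kappa$.
\end{enumerate}
\end{prop}

This extends \cite[Theorem 5]{dav}, which treats the squared loss with constant weights. The proof is in Appendix~\ref{app:prelim}.

\subsection{Guarantees for the learned embeddings}

Our rates are expressed through
\[
\eps_n=s_n+\frac1{\sqrt{n\rho_n}}+\sqrt{\frac{\log n}n},\qquad \delta_n=s_n+\sqrt{\frac{\log n}{n\rho_n}},
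\]
so that $\eps_n=O(\delta_n)$. We begin with a mean square bound for all penalty weights.

\begin{theorem}\label{thm:mse}
Suppose that Assumptions~\ref{as:graph} and~\ref{as:samp} hold, that $0\le\xi_n=O(1)$, and that $\mcJ_n$ has a minimizer with $\sup_l\|\phi(l)\|_2^2\le B$ for a constant $B$. Let $d=d(n)\ge1$ be arbitrary. Let $(\ho_i)$ minimize \eqref{eq:risk} over $\mathcal X^n$, where $\mathcal X\subseteq\R^d$ contains the ball of radius $\sqrt B$ about the origin, and suppose that $\max_i\|\ho_i\|_2^2\le B'$ w.h.p.\ for a constant $B'$. Then
\[
\frac1{n^2}\sum_{i,j}\big(\langle\ho_i,\ho_j\rangle-K_n^*(\lambda_i,\lambda_j)\big)^2=O_p\Big(\min\{d\eps_n^2,\eps_n\}+\sum_{p>d}\mu_p^2\Big).
\]
If $\xi_n$ is bounded away from zero, such constants $B$ and $B'$ always exist.
\end{theorem}

\begin{remark}\label{rmk:rates}
The hypotheses of \cite[Theorem 7]{dav} imply those of Theorem~\ref{thm:mse}. As $\mu_p\le B/p$, the error is $O_p(\eps_n+1/d)$ without any smoothness, so every sequence $d\to\infty$ gives consistency.

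If the $K_n^*$ are uniformly H\"older of exponent $\beta$, then $\|\phi(l)-\phi(l')\|_2^2\le C|l-l'|^\beta$. Approximating $\phi$ by a function with $m$ steps gives $\sum_{p>m}\mu_p\le Cm^{-\beta}$, hence $\mu_p\le Cp^{-1-\beta}$. The error is then $O_p(\min\{d\eps_n^2,\eps_n\}+d^{-1-2\beta})$. For dense graphs and the samplers of Section~\ref{sec:samp}, the choice $d\asymp(n/\log n)^{1/(2+2\beta)}$ gives
\[
O_p\big((\log n/n)^{(1+2\beta)/(2+2\beta)}\big)=o_p\big(n^{-2\beta/(1+2\beta)}\big).
\]
This answers the question in \cite[Remark 6]{dav}. The gain over the exponent in \cite{xu} comes from the positivity of the target $K_n^*$.
\end{remark}

Theorem~\ref{thm:mse} is proved in Appendix~\ref{app:mse}. We now state the main result.

\begin{theorem}\label{thm:unif}
Suppose that Assumptions~\ref{as:graph} and~\ref{as:samp} hold, and that either Assumption~\ref{as:del} holds or $n\rho_n\ge n^{c_1}$ for a constant $c_1>0$. Let $\xi_n\in[\xi_0,\xi_1]$ for constants $\xi_1\ge\xi_0>0$, and fix $\gamma\in(0,\xi_0/2]$. Let $d=d(n)\ge r_n(\gamma)$; for instance, any $d\ge32M^4/\xi_0^2$ is allowed. Then w.h.p.\ minimizers $(\ho_i)$ of \eqref{eq:risk} over $(\R^d)^n$ exist and all have the same Gram matrix, whose rank is at most $r_n(\gamma)$. Moreover,
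\[
\max_{i,j\in[n]}\big|\langle\ho_i,\ho_j\rangle-K_n^*(\lambda_i,\lambda_j)\big|=O_p(\delta_n).
\]
\end{theorem}

See Appendix~\ref{app:unif} for the proof. The minimizers are bounded, so the conclusion also holds over the large cubes used in \cite{dav}. Some penalty is necessary: with $\xi_n=0$, $d=n$ and the squared loss, minimizers have $\langle\ho_i,\ho_j\rangle=a_{ij}$ for all $i\ne j$.

The maximum includes $i=j$, so all pairwise distances converge uniformly. In a block model whose limiting vectors stay separated, thresholding the distances therefore recovers every community exactly w.h.p. We can also describe the vectors themselves.

\begin{theorem}\label{thm:vec}
In the setting of Theorem~\ref{thm:unif}, let $r=\operatorname{rank}K_n^*\ge1$, take $\phi$ with values in $\R^r$, and suppose that $\mu_r$ is bounded away from zero. Then there is $Q\in\R^{d\times r}$ with orthonormal columns such that
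\[
\max_i\|Q^T\ho_i-\phi(\lambda_i)\|_2=O_p(\delta_n),\qquad\max_i\|\ho_i-QQ^T\ho_i\|_2^2=O_p(\delta_n).
\]
If $r_n(\gamma)=r$, then $\max_i\|\ho_i-Q\phi(\lambda_i)\|_2=O_p(\delta_n)$.
\end{theorem}

The last result of this section is a lower bound. It holds for each graphon separately, and for estimators that know the graphon.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:graph} holds, that $W$ and the $K_n^*$ are $L$-Lipschitz in each argument, and that $\max K_n^*-\min K_n^*\ge\nu$ for a constant $\nu>0$. Then there is $c>0$ such that every estimator $\widetilde G=\widetilde G(\mcG_n)$ satisfies
\[
\liminf_{n\to\infty}\PP\Big(\max_{i,j}|\widetilde G_{ij}-K_n^*(\lambda_i,\lambda_j)|\ge c\sqrt{\frac{\log n}{n\rho_n}}\Big)\ge\frac12 .
\]
\end{theorem}

Theorems~\ref{thm:vec} and~\ref{thm:lower} are proved in Appendix~\ref{app:extra}.

\subsection{Sampling schemes satisfying the assumptions}\label{sec:samp}

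We recall the three samplers of \cite{dav}. Their parameters $k$, $k'$ and $\alpha$ are fixed.

\begin{alg}[Vertex sampling]\label{alg:v}
Choose $k\ge2$ distinct vertices uniformly, and return them with all pairs among them.
\end{alg}

\begin{alg}[Edge sampling]\label{alg:e}
Choose $k$ distinct edges uniformly, and let $q_j$ be the probability that $j$ is one of their endpoints. For each endpoint $i$, draw $k'$ vertices $j$ independently with probabilities proportional to $q_j^\alpha$. Return the chosen edges and those pairs $(i,j)$ which are not edges.
\end{alg}

\begin{alg}[Random walk sampling]\label{alg:rw}
Run a stationary simple random walk for $k$ steps, and let $q_j$ be the probability that $j$ is among its first $k$ positions. Return the edges traversed, with negative pairs drawn at each position as in Algorithm~\ref{alg:e}.
\end{alg}

By \cite[Lemmas 1--3 and their proofs]{dav}, Assumption~\ref{as:samp} holds for Algorithms~\ref{alg:e} and~\ref{alg:rw} with $s_n=(\log n/D)^{1/2}$. It holds for Algorithm~\ref{alg:v} with $s_n=1/n$ when $\rho_n$ is bounded away from zero. Those arguments use only the bounds on $W$.

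\begin{prop}\label{prop:samplers}
Under Assumption~\ref{as:graph}, Algorithms~\ref{alg:v}--\ref{alg:rw} satisfy Assumption~\ref{as:del}.
\end{prop}

The proof is in Appendix~\ref{app:samp}. For these samplers, Theorem~\ref{thm:unif} thus gives the rate $(\log n/n\rho_n)^{1/2}$. If $W$ is Lipschitz, the formulae in \cite{dav} show that $\tilde f_0,\tilde f_1,g_n$ are uniformly Lipschitz, and hence so is $K_n^*$ by Proposition~\ref{prop:pop}. Theorem~\ref{thm:lower} then shows that the rate is optimal whenever $K_n^*$ stays away from the constant kernels.

\subsubsection{An example}

Take $W(l,l')=\frac12+\frac14\cos2\pi(l-l')$, the cross-entropy loss, a fixed weight $\xi_n=\xi$, and Algorithm~\ref{alg:e} or~\ref{alg:rw}. The degree function of $W$ is constant, so $f_n(\cdot,\cdot,0)$ and $f_n(\cdot,\cdot,1)$ are constant. Suppose that $K_n^*=t_n+o(1)$ uniformly along a subsequence, for numbers $t_n$. Then $\mcJ_n(\phi)\le\mcJ_n(0)$ gives $|t_n|\le2M^2+o(1)$. For $h(l)=\cos2\pi l$ we get
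\[
\langle h,\Gamma h\rangle\le-\sigma(-2M^2)/(16M)+o(1),
\]
whereas $H\succeq-\xi I$ gives $\langle h,\Gamma h\rangle\ge-\xi M/2$. This is impossible for small $\xi$. So for every small fixed $\xi>0$, the upper and lower bounds match throughout the range $\log n\ll n\rho_n\le n$.

\section{Conclusion}

A penalty of constant order bounds the learned vectors, bounds their rank, and makes each of them stable under changes to the rest of the graph. We used these three effects to prove uniform convergence at the optimal rate.

Our results concern global minimizers, and do not analyze the path of stochastic gradient descent. For $\xi_n\to0$ we prove only the mean square bound, which then retains the boundedness hypotheses of \cite{dav}, and we do not claim that its rate is optimal. Uniform bounds for vanishing penalties, and for graphs with very uneven degrees, are natural next questions.

\appendix

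\section{Preliminary results}\label{app:prelim}

We drop the subscript $n$ from $\xi,f,g,\eps,\delta$. Constants $c,C>0$ may change between lines and may depend on the constants in the hypotheses, but never on $n$ or $d$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For a kernel $U$, let $[U]$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $U(\lambda_i,\lambda_j)/n$.

Besides the Chernoff and Bernstein inequalities, we use two known bounds. First, let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. Then by \cite[Section 3]{bvh} and symmetrization,
\begin{equation}\label{eq:bvh}
\E\|X\|\le C\Big(\max_i\Big(\sum_j\E X_{ij}^2\Big)^{1/2}+b\sqrt{\log n}\Big).
\end{equation}
Second, let $z_i$ be at most $n$ independent bounded random vectors in a Hilbert space. With $\Lambda=\E\max_i\|z_i\|^2$ and $\varsigma=\|\sum_i\E z_i\otimes z_i\|$,
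\begin{equation}\label{eq:rud}
\E\Big\|\sum_i(z_i\otimes z_i-\E z_i\otimes z_i)\Big\|\le C\big(\sqrt{\varsigma\Lambda\log n}+\Lambda\log n\big).
\end{equation}
Indeed, for fixed vectors spanning at most $n$ dimensions and independent signs, Rudelson's lemma \cite{rud} states that $\E\|\sum_i\pm z_i\otimes z_i\|\le C\sqrt{\log n}\max_i\|z_i\|\,\|\sum_iz_i\otimes z_i\|^{1/2}$. By symmetrization, the left side $e$ of \eqref{eq:rud} then satisfies $e\le C\sqrt{\Lambda(e+\varsigma)\log n}$.

\subsection{Proof of Proposition~\ref{prop:pop}}

Let $\phi$ minimize $\mcJ_n$, for any $\xi\ge0$. Append a coordinate $\sqrt t\,h$ to $\phi$, with $h\in L^2$, and differentiate at $t=0^+$. Separately, differentiate $\mcJ_n(\phi+t\eta)$ at $t=0$. Both steps are justified because $0\le\ell''\le2$. They give
\begin{equation}\label{eq:kkt}
H\succeq-\xi I,\qquad\int\Gamma(l,l')\phi(l')\,dl'+\xi g(l)\phi(l)=0\quad\text{for a.e. }l.
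\end{equation}

Now let $\xi>0$. The kernels $K$ in a minimizing sequence have bounded trace, so a subsequence converges weakly in $L^2$ to a positive kernel. The loss term is convex and continuous on $L^2$, hence weakly lower semicontinuous. So is the penalty $\xi\operatorname{tr}(g^{1/2}Kg^{1/2})$, by Fatou's lemma. Thus a minimizer exists, and strict convexity of the loss makes its kernel unique.

By \eqref{eq:kkt}, for a.e.\ $l$ the vector $\phi(l)$ minimizes the $(2\xi/M)$-strongly convex function
\[
\Lambda_l(z)=2\int\sum_x\tilde f_x(l,l')\,\ell(\langle z,\phi(l')\rangle,x)\,dl'+\xi g(l)\|z\|_2^2 .
\]
Change $\phi$ on a null set so that this holds for all $l$. Then $\Lambda_l(\phi(l))\le\Lambda_l(0)\le4M$ gives i). Strong convexity gives $\|\phi(l)-\phi(l')\|_2\le\frac M{2\xi}\|\nabla\Lambda_l(\phi(l'))-\nabla\Lambda_{l'}(\phi(l'))\|_2$, which together with i) gives ii).

For the cross-entropy loss, $|\Gamma|\le M$. For the squared loss, Cauchy--Schwarz gives $\|\Gamma\|_{L^2}^2\le8M\mcJ_n(\phi)\le8M\mcJ_n(0)\le8M^2$. In both cases $\|H\|_{L^2}^2\le8M^4$, so at most $32M^4/\xi^2$ eigenvalues of $H$ have modulus at least $\xi/2$. By \eqref{eq:kkt}, the coordinates of $g^{1/2}\phi$ lie in $\ker(H+\xi I)$, so $\operatorname{rank}K_n^*\le r_n(\gamma)$. In the block case, ii) shows that $\phi$, and hence $H$, is a step function with $\kappa$ blocks. This proves iii). \qed

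\subsection{Sampling a kernel which is bounded below}

\begin{lemma}\label{lem:sample}
Let $U$ be a symmetric measurable kernel with $|U|\le b$ and $U\succeq-\theta I$, where $\theta\ge0$. Then $[U]\succeq-(\theta+\zeta)I$ for a random variable $\zeta\ge0$ with $\E\zeta\le Cb\sqrt{\log n/n}$, where $C$ is universal.
\end{lemma}

\begin{proof}
Rescale so that $b=1$, and let $t=\sqrt{\log n/n}$. Since $\|[U]\|\le1$, and since we may increase $\theta$ by up to $t$, we can assume that $t\le\theta\le1$. Put $N=\theta^{-2}\le n/\log n$.

\textbf{Step 1: Truncation.} Let $(h_p,\psi_p)$ be the eigenpairs of $U$. Bessel's inequality gives $\sum_ph_p^2\psi_p(l)^2\le1$ for a.e.\ $l$. Hence the positive kernel $U_1=\sum_{h_p>\theta}h_p\psi_p\otimes\psi_p$ is bounded by $1/\theta$, including on the diagonal, and so $[U_1]\succeq-(n\theta)^{-1}I\succeq-tI$. It remains to treat $U_0=U-U_1$, which has operator norm at most $\theta$ and satisfies $|U_0|\le2/\theta$.

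\textbf{Step 2: Completing a square.} Let $R=(I+U_0/\theta)^{1/2}-I$. Since $|\sqrt{1+s}-1|\le|s|$ on $[-1,1]$, the operator $R$ has norm at most $1$, and its kernel satisfies $\int R(l,u)^2du\le N$ for a.e.\ $l$. The kernel $R_2(l,l')=\int R(l,u)R(l',u)\,du$ is therefore bounded by $N$. Also $2R+R_2=U_0/\theta$, so $|R|\le2N$ and
\[
\theta I+[U_0]=\theta(I+[R])^2-\theta\big([R]^2-[R_2]\big).
\]
It now suffices to show that $\E\|[R]^2-[R_2]\|\le C\sqrt{N\log n/n}$.

\textbf{Step 3: Decoupling.} Write $R_{ik}=R(\lambda_i,\lambda_k)$. Bernstein's inequality conditional on $\lambda_k$, followed by a union bound, gives
\begin{equation}\label{eq:rows}
\E\max_k\sum_{i\ne k}R_{ik}^2\le C(nN+N^2\log n)\le CnN .
\end{equation}
We have $[R]^2-[R_2]=Y+\operatorname{diag}([R]^2)-\frac2n[R_2]$, where $Y$ has zero diagonal and
\[
Y_{ij}=n^{-2}\sum_{k\ne i,j}\big(R_{ik}R_{jk}-R_2(\lambda_i,\lambda_j)\big).
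\]
The last two terms have expected norm at most $CN/n\le C\sqrt{N\log n/n}$.

For $J\subseteq[n]$ and $k\notin J$, let $z_k\in\R^n$ have entries $R_{ik}/n$ for $i\in J$ and zero elsewhere. Put $Y^J=\sum_{k\notin J}(z_kz_k^T-\E[z_kz_k^T\mid\lambda_J])$. The average of $Y^J$ over all subsets $J$ has off-diagonal part $Y/8$. Deleting a diagonal at most doubles the norm, so $\E\|Y\|\le16\max_J\E\|Y^J\|$.

Fix $J$, and let $V=(R_2(\lambda_i,\lambda_j)/n)_{i,j\in J}$. This is the Gram matrix of the independent vectors $R(\lambda_i,\cdot)/\sqrt n\in L^2$. For these, $\Lambda\le N/n$ and $\varsigma\le1$, so \eqref{eq:rud} gives $\E\|V\|\le C$. Next apply \eqref{eq:rud} to the $z_k$, conditionally on $\lambda_J$. Here $\varsigma\le\|V\|$, and $\E\Lambda\le CN/n$ by \eqref{eq:rows}. Cauchy--Schwarz gives $\E\|Y^J\|\le C\sqrt{N\log n/n}$, as required.
\end{proof}

\subsection{The risk as a function of the Gram matrix}

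For a symmetric matrix $G$, define
\[
F(G)=\frac1{n^2}\sum_{i\ne j}w_{ij}\ell(G_{ij},a_{ij})+\frac\xi n\sum_iv_iG_{ii},\qquad\|G\|_w^2=\frac1{n^2}\sum_{i\ne j}w_{ij}G_{ij}^2 .
\]
Then \eqref{eq:risk} is $F$ evaluated at the Gram matrix of the embeddings. The matrix $Z(G)=n\nabla F(G)$ has entries
\[
Z(G)_{ij}=w_{ij}\ell'(G_{ij},a_{ij})/n\quad(i\ne j),\qquad Z(G)_{ii}=\xi v_i .
\]
Let $T=A/D+\mathbf 1\mathbf 1^T/n$ and $E=(A-\E[A\mid\lambda])/D$. The entries of $T-E$ lie in $[0,2/n]$. Assumptions~\ref{as:graph} and~\ref{as:samp} give $M^{-1}\le f(\lambda_i,\lambda_j,a_{ij})\le CnT_{ij}$. By Assumption~\ref{as:samp}, Chernoff's inequality and \eqref{eq:bvh}, w.h.p.
\begin{equation}\label{eq:good}
c\le w_{ij}\le CnT_{ij},\qquad c\le v_i\le C,\qquad c_0D/2\le\deg(i)\le2D,\qquad\|E\|\le D^{-1/3}
\end{equation}
for all $i\ne j$. We work on this event from now on. The row sums of $T$ are then at most $3$. If the entries of $G$ and $G'$ are bounded by a constant, then
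\begin{gather}
c\|G-G'\|_w^2\le F(G)-F(G')-n^{-1}\langle Z(G'),G-G'\rangle\le C\|G-G'\|_w^2,\label{eq:taylor}\\
n^{-2}\|G-G'\|_F^2\le C\big(\|G-G'\|_w^2+1/n\big).\label{eq:norms}
\end{gather}
The first line is Taylor's theorem. In the second, the term $1/n$ accounts for the diagonal.

Suppose that $\sup_l\|\phi(l)\|_2^2\le B$, so that $\Gamma$ and $H$ are bounded. Choose coordinates in which $\int\phi_p\phi_{p'}=\mu_p1\{p=p'\}$. Let $\Phi$ have rows $\phi(\lambda_i)$ and columns $\Phi_p$, and put
\[
K=\Phi\Phi^T,\qquad \mathsf g=\operatorname{diag}(g(\lambda_i)),\qquad\bar Z=[\Gamma]+\xi\mathsf g=\mathsf g^{1/2}([H]+\xi I)\mathsf g^{1/2}.
\]

\begin{lemma}\label{lem:grad}
We have $\|Z(K)-\bar Z\|=O_p(\eps)$, $\bar Z\succeq-O_p(\eps)I$, and $\E\|\bar Z\Phi_p\|_2^2\le C\mu_p$ for each $p$.
\end{lemma}

\begin{proof}
Replace $w_{ij}$ and $v_i$ in $Z(K)$ by $f(\lambda_i,\lambda_j,a_{ij})$ and $g(\lambda_i)$. The change is bounded entrywise by $O_p(s_n)(T+I)$, so it has norm $O_p(s_n)$. Given $\lambda$, the resulting matrix has mean $\bar Z$. Its entries above the diagonal are independent, are bounded by $C/D$, and have variance at most $C/(nD)$. So \eqref{eq:bvh} gives the first claim. The second follows from \eqref{eq:kkt} and Lemma~\ref{lem:sample}. For the third, \eqref{eq:kkt} gives
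\[
(\bar Z\Phi_p)_i=\frac1n\sum_{j\ne i}\big\{\Gamma(\lambda_i,\lambda_j)\phi_p(\lambda_j)-(\Gamma\phi_p)(\lambda_i)\big\}-\frac1n(\Gamma\phi_p)(\lambda_i).
\]
Given $\lambda_i$, the summands are independent and centered, so the second moment is at most $C\mu_p/n$. Now sum over $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mse}}\label{app:mse}

Let $K_k=\sum_{p\le k}\Phi_p\Phi_p^T$. For $k\le d$ this is the Gram matrix of a point of $\mathcal X^n$. Put $q=\min\{d\eps^2,\eps\}$ and $b^2=q+\sum_{p>d}\mu_p^2$, and note that $q\ge1/n$. By \eqref{eq:norms}, the bound in the theorem follows from the next lemma.

\begin{lemma}\label{lem:mse}
Suppose that w.h.p.\ $\hG\succeq0$ has rank at most $d$, has diagonal bounded by $B'$, and satisfies $F(\hG)\le F(K_k)$ for all $0\le k\le d$. Then $\|\hG-K\|_w=O_p(b)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Choosing a comparison point.} Let $k$ be the number of $p\le d$ with $\mu_p\ge\eps$. As $\sum_p\mu_p\le B$, we have $k\eps^2\le Cq$ and $\sum_{k<p\le d}\mu_p^2\le Cq$. For $i\ne j$ we have $\E(K-K_k)_{ij}^2=\sum_{p>k}\mu_p^2$ and $\E[nT_{ij}\mid\lambda]\le2$. Hence $\|K-K_k\|_w=O_p(b)$.

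Put $e=\|\hG-K\|_w$ and $X=(\hG-K_k)/n$. Apply \eqref{eq:taylor} with $G'=K$ to both $\hG$ and $K_k$. Together with \eqref{eq:norms}, this gives
\begin{equation}\label{eq:basic}
ce^2\le-\langle Z(K),X\rangle+O_p(b^2),\qquad\|X\|_F\le Ce+O_p(b).
\end{equation}

\textbf{Step 2: The leading directions.} Let $\Psi=(\Phi_1,\dots,\Phi_k)$, let $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_k)$, and let $P$ be the orthogonal projection onto the column space of $\Psi$. We have $\E\|\Psi^T\Psi/n-\Sigma\|_F^2\le B^2/n$, while $\Sigma\succeq\eps I$ and $\eps\sqrt n\to\infty$. So w.h.p.\ $\Psi^T\Psi\succeq n\Sigma/2$, and then $P\preceq\frac2n\Psi\Sigma^{-1}\Psi^T$. By Lemma~\ref{lem:grad},
\[
\|\bar ZP\|_F^2\le\frac2n\sum_{p\le k}\frac{\|\bar Z\Phi_p\|_2^2}{\mu_p}=O_p(k/n)=O_p(q).
\]

\textbf{Step 3: The linear term.} With $P^\perp=I-P$, write $X=P^\perp XP^\perp+PX+P^\perp XP$. The first term equals $P^\perp\hG P^\perp/n$, so it is positive semidefinite, and its trace is at most $\|X\|_*$. Lemma~\ref{lem:grad} therefore gives
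\[
-\langle Z(K),X\rangle\le O_p(\eps)\|X\|_*+2\|\bar ZP\|_F\|X\|_F .
\]
Since $\|X\|_*\le\min\{\sqrt{2d}\,\|X\|_F,B+B'\}$, we have $\eps\|X\|_*\le C(\sqrt q\,\|X\|_F+q)$. Substituting into \eqref{eq:basic} yields $e^2\le O_p(b)e+O_p(b^2)$, so $e=O_p(b)$.
\end{proof}

For the last sentence of the theorem, $B$ is supplied by Proposition~\ref{prop:pop}. Replacing $\ho_i$ by $0$ cannot lower the risk, and $\ell\ge0$, so
\begin{equation}\label{eq:bounded}
\xi v_i\|\ho_i\|_2^2\le\frac2n\sum_{j\ne i}w_{ij}\ell(0,a_{ij})\le C .
\end{equation}
This supplies $B'$. \qed

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

We first show that the minimizer of $F$ over all positive semidefinite matrices has small rank, so that it solves the problem in dimension $d$. We then show that its range is spread evenly over the vertices. This reduces the entrywise error to the errors of whole rows, which we bound last.

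\subsection{Removing the rank constraint}

On the event \eqref{eq:good}, $F$ is coercive on $\{G\succeq0\}$. Let $\hG$ be a minimizer over this cone, and put $\hZ=Z(\hG)$. The optimality conditions are
\begin{equation}\label{eq:kktn}
\hZ\succeq0,\qquad\hZ\hG=0 .
\end{equation}
Strict convexity determines the off-diagonal entries of $\hG$, and hence $\hZ$. The equations $(\hZ\hG)_{ii}=0$ then determine the diagonal, so $\hG$ is unique. By \eqref{eq:bounded} with $d=n$, and by Proposition~\ref{prop:pop}, there is a constant $B$ bounding all $\hG_{ii}$ and all $\|\phi(l)\|_2^2$. Lemma~\ref{lem:mse} with $d=n$ gives
\begin{equation}\label{eq:crude}
\|\hG-K\|_w=O_p(\eps^{1/2}).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\gamma'=\gamma/(2M)$. W.h.p., for every symmetric $G$ with entries bounded by $B$ and $\|G-K\|_w\le\eps^{1/4}$, the matrix $Z(G)$ has at most $r_n(\gamma)$ eigenvalues below $\gamma'$.
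\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the $r_n(\gamma)\le C$ eigenfunctions of $H$ with eigenvalue below $-\xi+\gamma$. These eigenvalues have modulus at least $\xi_0/2$ and $H$ is bounded, so the eigenfunctions and the kernel $\Pi$ are bounded. Since $H+\gamma\Pi\succeq-(\xi-\gamma)I$, Lemma~\ref{lem:sample} gives
\[
[H]+\xi I+\gamma[\Pi]\succeq(\gamma-o_p(1))I .
\]
Up to a diagonal matrix of norm $O(1/n)$, the matrix $[\Pi]$ has rank at most $r_n(\gamma)$. Hence all but $r_n(\gamma)$ eigenvalues of $\bar Z$ are at least $\gamma/M-o_p(1)$. By Lemma~\ref{lem:grad} the same holds for $Z(K)$. It remains to show that $\|Z(G)-Z(K)\|=o(1)$ uniformly in $G$.

This difference is dominated entrywise by the matrix $N$ with zero diagonal and $N_{ij}=2w_{ij}|G_{ij}-K_{ij}|/n\le CT_{ij}$. Put $t=\eps^{1/8}$. Cauchy--Schwarz gives $\sum_{i,j}N_{ij}\le Cnt^2$, so the set $J$ of rows with sum greater than $t$ has $|J|\le Cnt$. The submatrix of rows outside $J$ has row sums at most $t$ and column sums at most $C$, so its norm is at most $C\sqrt t$. By symmetry, the same bound holds for the block $J\times J^c$. Finally, $\|N_{JJ}\|\le C\|T_{JJ}\|\le C(2|J|/n+\|E\|)=o(1)$.
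\end{proof}

By \eqref{eq:kktn}, \eqref{eq:crude} and Lemma~\ref{lem:gap}, w.h.p.\ $\operatorname{rank}\hG\le r_n(\gamma)\le d$. The minimizers of \eqref{eq:risk} are then exactly the embeddings with Gram matrix $\hG$. This proves the first assertion of the theorem. Write
\[
\Delta=\hG-K,\qquad u_j=\|\Delta e_j\|_2/\sqrt n,\qquad\bar u=\|u\|_2/\sqrt n=\|\Delta\|_F/n ,
\]
where $e_j$ is the $j$th coordinate vector. A second application of Lemma~\ref{lem:mse}, now with $\max\{r_n(\gamma),1\}$ in place of $d$, gives
\begin{equation}\label{eq:ubar}
\bar u=O_p(\eps).
\end{equation}

\subsection{From averages to maxima}

We will use the following lemma twice. Inequalities between vectors are entrywise.

\begin{lemma}\label{lem:max}
Fix $L\ge1$. For each $m\in[n]$, let $y^m\in\R^n$ be a function of $\lambda$ and $\mcG_n-m$. There is a constant $C_L$ such that the following holds w.h.p. Whenever $x\in[0,\infty)^n$ and $b\ge0$ satisfy
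\begin{gather}
x\le b\mathbf 1+LTx,\qquad\|x\|_2\le b\sqrt n,\label{eq:A}\\
\|y^m\|_2\le b\sqrt n,\qquad\|(x-y^m)_+\|_2\le L\|x\|_\infty+b\sqrt D\qquad\text{for all }m,\label{eq:B}
\end{gather}
we have $\|x\|_\infty\le C_Lb$. If $D\ge n^{c_1}$, then \eqref{eq:B} can be omitted.
\end{lemma}

\begin{proof}
Let $\eta=1/(8L)$ and $J_m=\{j:|y_j^m|>\|y^m\|_2/\sqrt{\eta n}\}$, so that $|J_m|\le\eta n$. Given $\lambda$, the set $J_m$ is independent of the edges at $m$. By Chernoff's inequality, with probability at least $1-ne^{-\eta D/3}\to1$, every $m$ has at most $2\eta D$ neighbors in $J_m$. Its other neighbors $j$, of which there are at most $2D$, satisfy $x_j\le b/\sqrt\eta+(x_j-y^m_j)_+$. By Cauchy--Schwarz,
\[
(Tx)_m\le b+2\eta\|x\|_\infty+2b/\sqrt\eta+\sqrt{2/D}\,\big(L\|x\|_\infty+b\sqrt D\big).
\]
Thus \eqref{eq:A} gives $\|x\|_\infty\le Cb+(\frac14+o(1))\|x\|_\infty$, which proves the first claim.

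If $D\ge n^{c_1}$, fix an integer $k\ge3/(2c_1)$. Iterating \eqref{eq:A} gives $x\le Cb\mathbf 1+L^kT^kx$. Now
\[
T^kx=E^kx+\sum_{j<k}T^j(T-E)E^{k-1-j}x .
\]
The entries of the first term are at most $D^{-k/3}b\sqrt n\le b$. The entries of each other term are at most $Cb$, because $\|(T-E)z\|_\infty\le2\|z\|_2/\sqrt n$ and $T$ has row sums at most $3$.
\end{proof}

\subsection{Deleting a vertex}

If $D\ge n^{c_1}$, this subsection and the two verifications of \eqref{eq:B} below can be skipped. Otherwise we use Assumption~\ref{as:del}. To prove an $O_p$ bound, we may restrict to the event that the maximum in that assumption is at most a fixed constant, and let $C$ depend on this constant.

Let $F^m$ be $F$ with weights $w^m,v^m$. Let $G^m$ be a minimizer of $F^m$ over the compact set $\{G\succeq0:\max_iG_{ii}\le B\}$, chosen as a function of $\mcG_n-m$. Put $Z^m=n\nabla F^m(G^m)$, and let $P^m$ be the spectral projection of $Z^m$ for the eigenvalues below $\gamma'/2$. All of these depend only on $\mcG_n-m$.

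\begin{lemma}\label{lem:loo}
W.h.p.\ on the above event, for all $m$ and all $z\in\ker\hZ$,
\[
\|G^m-\hG\|_F\le C\sqrt n,\qquad\operatorname{rank}P^m\le C,\qquad\|(I-P^m)z\|_2\le C\|z\|_\infty .
\]
\end{lemma}

\begin{proof}
The compact set contains $\hG$, and on it $|F-F^m|\le C/n$. Hence $F(G^m)-F(\hG)\le C/n$. By \eqref{eq:kktn}, $\langle\hZ,G^m-\hG\rangle\ge0$. So \eqref{eq:taylor} gives $\|G^m-\hG\|_w^2\le C/n$, and \eqref{eq:norms} gives the first claim.

Write $Z^m-\hZ=N_1+N_2$, where $N_1=Z^m-Z(G^m)$ and $N_2=Z(G^m)-\hZ$. The absolute values of the entries of $N_1$ sum to at most $C$. So $\|N_1\|_F\le C$, and $N_1$ has at most $C$ eigenvalues below $-\gamma'/2$. By \eqref{eq:crude} and the previous paragraph, Lemma~\ref{lem:gap} applies to every $G^m$. Weyl's inequality for $Z^m=Z(G^m)+N_1$ gives the second claim.

For the third, $\|N_1z\|_2\le C\|z\|_\infty$. By Cauchy--Schwarz in each row,
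\[
\|N_2z\|_2^2\le4\|z\|_\infty^2\sum_i\Big(\frac1n\sum_{j\ne i}w_{ij}|G^m_{ij}-\hG_{ij}|\Big)^2\le Cn\|G^m-\hG\|_w^2\|z\|_\infty^2\le C\|z\|_\infty^2 .
\]
As $\hZ z=0$, we conclude that $\frac{\gamma'}2\|(I-P^m)z\|_2\le\|Z^mz\|_2\le C\|z\|_\infty$.
\end{proof}

\subsection{Reducing entries to rows}

\begin{lemma}\label{lem:entry}
W.h.p.\ (on the same event), $|\Delta_{jk}|\le C(u_j+u_k+\bar u)$ for all $j,k$.
\end{lemma}

\begin{proof}
Let $\hP$ and $P$ be the orthogonal projections onto the ranges of $\hG$ and $K$. We claim that
\begin{equation}\label{eq:deloc}
\max_j\|\hP e_j\|_2+\max_j\|Pe_j\|_2\le C/\sqrt n .
\end{equation}
Let $z$ be a unit vector in the range of $\hG$, and put $x_j=|z_j|$. We have $\hZ z=0$, $\hZ_{ii}\ge c$, and $|\hZ_{ij}|\le CT_{ij}$ for $i\ne j$. Hence $x\le CTx$. Take $y^m_j=\|P^me_j\|_2$, which does not depend on $z$. Then $\|y^m\|_2^2=\operatorname{rank}P^m$ and $x_j\le y^m_j+|((I-P^m)z)_j|$. By Lemma~\ref{lem:loo}, conditions \eqref{eq:A} and \eqref{eq:B} hold with $b=C/\sqrt n$. Lemma~\ref{lem:max} gives $\|z\|_\infty\le C/\sqrt n$ for all such $z$ at once, which is the bound for $\hP$.

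For $P$, consider the orthonormal functions $\psi_p=\phi_p/\sqrt{\mu_p}$ with $\mu_p>0$. There are at most $C$ of them. By \eqref{eq:kkt}, $\xi g\psi_p=-\Gamma\psi_p$, so $|\psi_p|\le C$ almost everywhere, however small $\mu_p$ is. By Chebyshev's inequality, the matrix $\Psi=(\psi_p(\lambda_i))_{i,p}$ satisfies $\Psi^T\Psi\succeq nI/2$ w.h.p. Then $P\preceq2\Psi\Psi^T/n$, which proves \eqref{eq:deloc}.

Since $(I-\hP)\hG=0$ and $K(I-P)=0$, we have $(I-\hP)\Delta(I-P)=0$, that is,
\[
\Delta=\hP\Delta+\Delta P-\hP\Delta P .
\]
By \eqref{eq:deloc}, the $(j,k)$ entries of the three terms are bounded by $Cu_k$, $Cu_j$ and $C\bar u$.
\end{proof}

\subsection{Bounding the rows}

Let $\tau=\max_{m,k}|(Z(K)K)_{mk}|$. We first check that $\tau=O_p(\delta)$. The $(m,k)$ entry is the inner product of $\phi(\lambda_k)$ with
\[
\frac1n\sum_{j\ne m}w_{mj}\ell'(K_{mj},a_{mj})\phi(\lambda_j)+\xi v_m\phi(\lambda_m),
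\]
a vector with at most $C$ nonzero coordinates. Replacing $w,v$ by $f,g$ changes it by $O_p(s_n)$, uniformly in $m$. After this replacement, given $\lambda_m$, the terms of the sum (including the factor $1/n$) are i.i.d., are bounded by $C/D$, and have total variance at most $C/D$. By \eqref{eq:kkt}, the conditional mean of the whole vector is $O(1/n)$. Bernstein's inequality and a union bound give $\tau=O_p(\delta)$.

By \eqref{eq:kktn}, $\hZ\Delta+(\hZ-Z(K))K+Z(K)K=0$. Fix $m$ and put $x=\Delta e_m$. By the mean value theorem, $(\hZ-Z(K))_{mj}=V_{jj}x_j$ for a diagonal matrix $V$ with $0\le V_{jj}\le CT_{mj}$. Row $m$ of the identity therefore reads
\begin{equation}\label{eq:row}
\xi v_mx+\Phi\Phi^TVx=-h,\qquad h_k=(Z(K)K)_{mk}+\sum_{j\ne m}\hZ_{mj}\Delta_{jk}.
\end{equation}
Let $b_m=\tau+\bar u+(Tu)_m$. Lemma~\ref{lem:entry} gives $|h_k|\le C(b_m+u_k)$. Multiplying \eqref{eq:row} by $\Phi^TV$ gives
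\[
(\xi v_mI+\Phi^TV\Phi)\,\Phi^TVx=-\Phi^TVh .
\]
As $\Phi^TV\Phi\succeq0$ and $\xi v_m\ge c$, it follows that $\|\Phi^TVx\|_2\le C\sum_kT_{mk}|h_k|\le Cb_m$. Returning to \eqref{eq:row}, we get $|x_k|\le C(b_m+u_k)$. Taking the root mean square over $k$ gives $u_m\le Cb_m$. Thus
\[
u\le C(\tau+\bar u)\mathbf 1+CTu .
\]

We apply Lemma~\ref{lem:max} to $u$, with $y^m_j=\|(G^m-K)e_j\|_2/\sqrt n$. By Lemma~\ref{lem:loo},
\[
\|u-y^m\|_2\le\|G^m-\hG\|_F/\sqrt n\le C,\qquad\|y^m\|_2\le\sqrt n\,\bar u+C .
\]
Since $D\le n$, conditions \eqref{eq:A} and \eqref{eq:B} hold with $b=C(\tau+\bar u+D^{-1/2})$. By \eqref{eq:ubar}, $b=O_p(\delta)$. So $\|u\|_\infty=O_p(\delta)$, and Lemma~\ref{lem:entry} gives $\max_{j,k}|\Delta_{jk}|=O_p(\delta)$. \qed

\section{Proofs of Theorems~\ref{thm:vec} and~\ref{thm:lower}}\label{app:extra}

\begin{proof}[Proof of Theorem~\ref{thm:vec}]
Let $\Omega$ have rows $\ho_i$. W.h.p.\ $\Phi^T\Phi\succeq cnI_r$, so the rows of $\Phi^+=\Phi(\Phi^T\Phi)^{-1}$ have norm at most $C/n$. Put $Y=\Omega^T\Phi^+$. Then
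\[
\Omega Y=\Phi+\Delta\Phi^+,\qquad Y^TY=I_r+(\Phi^+)^T\Delta\Phi^+ .
\]
By Theorem~\ref{thm:unif}, the rows of $\Delta\Phi^+$ are uniformly $O_p(\delta)$, and $\|Y^TY-I_r\|=O_p(\delta)$. So $Q=Y(Y^TY)^{-1/2}$ satisfies the first bound. The second follows because $\|\ho_i\|_2^2$ and $\|Q^T\ho_i\|_2^2$ both equal $\|\phi(\lambda_i)\|_2^2+O_p(\delta)$, uniformly in $i$.

If $r_n(\gamma)=r$, then w.h.p.\ the row space of $\Omega$ has dimension at most $r$. It contains the range of $Q$, so the two are equal and $\ho_i=QQ^T\ho_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $h=c_2\sqrt{\log n/D}$ for a small constant $c_2>0$, so that $h\to0$ and $nh\to\infty$. We show that moving one randomly chosen latent variable by $h$ changes the target but cannot be detected.

\textbf{Step 1: The target changes.} By symmetry of $K_n^*$, there are $l_0$ and $l_1<l_2$ such that $\chi=K_n^*(\cdot,l_0)$ satisfies $|\chi(l_2)-\chi(l_1)|\ge\nu/2$. For large $n$,
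\[
\Big|\int_{l_1}^{l_2-h}\big(\chi(l+h)-\chi(l)\big)\,dl\Big|=\Big|\int_{l_2-h}^{l_2}\chi-\int_{l_1}^{l_1+h}\chi\Big|\ge\frac{\nu h}3 .
\]
The integrand on the left is at most $Lh$ in modulus. Hence the set $J=\{l\le1-h:|\chi(l+h)-\chi(l)|\ge\nu h/6\}$ has measure $|J|\ge\nu/(6L)$.

Define a law $\mathbb Q$ as follows. Choose $I\in[n]$ uniformly, draw $\lambda_I$ uniformly from $J$ and the other $\lambda_j$ uniformly from $[0,1]$, and generate $\mcG_n$ from $\lambda$. Put $\lambda^t=\lambda+te_I$ for $t\in\{0,h\}$. W.h.p.\ some $j\ne I$ has $|\lambda_j-l_0|\le\nu h/(24L)$, and then
\begin{equation}\label{eq:sep}
|K_n^*(\lambda_I^h,\lambda_j)-K_n^*(\lambda_I^0,\lambda_j)|\ge\nu h/12 .
\end{equation}

\textbf{Step 2: The change is undetectable.} Let $\pi(\cdot\mid l,l')$ be the Bernoulli$(\rho_nW(l,l'))$ mass function. The $\mathbb Q$-law of $(\lambda^t,\mcG_n)$ has density $n^{-1}\sum_i\mathcal L_i$ with respect to the $\PP$-law of $(\lambda,\mcG_n)$, where
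\[
\mathcal L_i=\frac{1\{\lambda_i-t\in J\}}{|J|}\prod_{j\ne i}\frac{\pi(a_{ij}\mid\lambda_i-t,\lambda_j)}{\pi(a_{ij}\mid\lambda_i,\lambda_j)} .
\]
Under $\PP$ and given $\lambda$, each ratio has mean $1$ and variance at most $\rho_nL^2h^2/c_0^2$. Therefore $\E\mathcal L_i^2\le|J|^{-1}e^{CDh^2}\le C\sqrt n$ if $c_2$ is small enough. For $i\ne j$, the products in $\mathcal L_i$ and $\mathcal L_j$ share only the edge variable $a_{ij}$, and the two indicators are independent. So $\E\mathcal L_i\mathcal L_j\le1+C\rho_nh^2$. The variance of the density tends to zero, and hence so does the total variation distance between the two laws.

Let $p_n$ be the $\PP$-probability that $\widetilde G$ has maximal error less than $\nu h/24$. Under $\mathbb Q$, the corresponding events for the targets built from $\lambda^0$ and from $\lambda^h$ each have probability $p_n+o(1)$. By \eqref{eq:sep}, their intersection has probability $o(1)$. Thus $p_n\le1/2+o(1)$.
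\end{proof}

\section{Proof of Proposition~\ref{prop:samplers}}\label{app:samp}

Each sampler returns a bounded number of vertices and pairs. So it suffices to show that the laws of $S(\mcG_n)$ and $S(\mcG_n-m)$ are within $C/n$ in total variation, for every $m$, whenever all degrees lie in $[c_0D/2,2D]$. Let $\mathcal E$ be the edge set, so that $|\mathcal E|\asymp nD$.

Consider the first stage, which selects vertices, edges or a walk. Every outcome which avoids $m$ is at least as likely in $\mcG_n-m$ as in $\mcG_n$. This is clear for Algorithms~\ref{alg:v} and~\ref{alg:e}. For Algorithm~\ref{alg:rw}, a walk $(i_0,\dots,i_k)$ has probability $(2|\mathcal E|)^{-1}\prod_{s=1}^{k-1}\deg(i_s)^{-1}$, which cannot decrease when $m$ is deleted. The total variation distance between the first stages therefore equals the probability of meeting $m$ in $\mcG_n$. For the three algorithms this is at most $k/n$, $k\deg(m)/|\mathcal E|$ and $(k+1)\deg(m)/(2|\mathcal E|)$, and each is at most $C/n$.

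It remains to treat negative sampling. Let $q_j$ and $q_j'$ be the probabilities which define it in the two graphs. Since $\deg(j)/(2|\mathcal E|)\le q_j\le k\deg(j)/|\mathcal E|$, we have $nq_j\in[c,C]$ for all $j$, and likewise $nq_j'\in[c,C]$ for $j\ne m$. The previous paragraph gives $\sum_{j\ne m}|q_j-q_j'|\le C/n$. As $t\mapsto t^\alpha$ is Lipschitz on $[c,C]$,
\[
(nq_m)^\alpha+\sum_{j\ne m}\big|(nq_j)^\alpha-(nq_j')^\alpha\big|\le C,\qquad\sum_j(nq_j)^\alpha\ge cn .
\]
So the two negative sampling distributions are within $C/n$ in total variation. Couple the first stages, and then the boundedly many negative draws. With probability at least $1-C/n$ they all agree, and then the two subsamples are equal. \qed

\end{document}
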